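# Conditioning of Finite-Time Distributed Linear Averaging with Real Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract*— A node running a convergent averaging iteration can recover the exact average as a linear combination of its own past values, but the combination may amplify errors enormously. We ask how long the node must wait for a well-conditioned one to exist. For weight matrices with real spectrum, we determine the least amplification at every feasible horizon $N$, up to a factor $4N^{3/2}$, in terms of the eigenvalues $\lambda_k\neq1$ seen by the node. There is a critical horizon $\Theta=\max_{|z|=1}\sum_k|z-\lambda_k|/(1-\lambda_k)$. The amplification is bounded after $(1+\varepsilon)\Theta$ steps, and before $(1-\varepsilon)\Theta$ steps it is at least exponential in $\Theta$ times the spectral gap. For generic symmetric weights, $\Theta$ is given by a convex function of the weights. Its infimum lies between one half of and twice the optimal infinite-horizon quadratic cost with identity data. It is asymptotic to twice that cost when the cost grows superlinearly in the number of nodes.**

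## I. Introduction

Hui [1] formulated optimal finite-time distributed linear averaging from two ingredients. The weights are chosen to minimize a quadratic cost. Each of the $q$ nodes then computes the average from its first $q$ values, by the extrapolation of Sundaram and Hadjicostis [2]. In exact arithmetic the extrapolation succeeds for every convergent weight matrix, whatever its cost. We ask how much it amplifies errors, how many further steps remove the amplification, and whether the cost has any bearing on this.

Later work has mainly sought to reduce the number of steps in exact arithmetic [3]–[5], although the fragility of polynomial filters has been noted [6]. The closest rigorous estimates known to us concern Gramians [7], [8]. For a Hermitian system with $m$ stable modes and one unit input vector, Olshevsky [8] bounds the least eigenvalue of the horizon-$N$ Gramian by $4Ne^{-(m-2)^2/N}$. Such bounds are one-sided and concern the worst direction in state space, so they do not decide whether the average is hard to recover.

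We obtain matching upper and lower exponents for the average, for every real spectrum and every horizon. For generic symmetric weights, they show that the infinite-horizon version of the cost in [1] measures the time needed for well-conditioned exact averaging.

Our tools come from weighted potential theory: optimization over the support in the manner of Mhaskar and Saff, balayage, and discretization of measures [9]. Polynomials of small norm with prescribed zeros are studied in [10], [11]. Related continuous-time problems arise for Müntz systems [12] and in the control of the heat equation [13].

Section II formulates the problem. Section III proves the lower bounds, and Section IV matches them. Section V treats the design of the weights, and Section VI concludes.

## II. Problem Formulation: The Gain of an Exact Readout

We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, and $(\cdot)^\#$ for the group inverse. For $f(z)=\sum_{t=0}^Nf_tz^t$, the norms $\|f\|_1$ and $\|f\|_2$ are those of the coefficient vector, and $\|f\|_\infty=\max_{|z|=1}|f(z)|$. For $N\ge1$,

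$$\|f\|_\infty\le\|f\|_1\le\sqrt{2N}\,\|f\|_2,\qquad \|f\|_2\le\|f\|_\infty\le e\max_{|z|=e^{-1/N}}|f(z)|. \tag{1}$$

The last inequality is the maximum principle for $z^Nf(1/z)$.

Let $\mathcal G$ be a connected undirected graph on $q\ge2$ nodes, and consider
$$x(t+1)=Wx(t),\qquad \alpha=\mathbf 1^{\rm T}x(0)/q .$$
Call a real matrix $W$ *admissible* if $W_{ij}=0$ for distinct nonadjacent $i,j$ and $W^t\to\mathbf 1\mathbf 1^{\rm T}/q$. The limit condition means that $W\mathbf 1=\mathbf 1$, $\mathbf 1^{\rm T}W=\mathbf 1^{\rm T}$, and $W$ is semistable with $1$ a simple eigenvalue. Negative weights are allowed.

In Sections II–IV, $W$ is admissible with real spectrum, and a node $i$ is fixed.

*Definition 2.1:* A *readout of horizon $N$* is a real polynomial $f$ of degree at most $N$ such that $\sum_tf_tx_i(t)=\alpha$ for every $x(0)$. The *gain* $\kappa_N$ is the least value of $\|f\|_1$ over these readouts, or $\infty$ if there are none.

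If each stored value has error at most $\delta$, the best readout has worst-case error $\kappa_N\delta$.

Consider the monic polynomial $\chi$ of least degree with $e_i^{\rm T}\chi(W)=0$. It divides the characteristic polynomial, and multiplying by $\mathbf 1$ gives $\chi(1)=0$. Hence
$$\chi(z)=(z-1)p(z),\qquad p(z)=\prod_{k=1}^n(z-\lambda_k),\qquad -1<\lambda_k<1,$$
where $1\le n\le q-1$. The next fact is essentially in [2].

*Lemma 2.1:* A real polynomial $f$ is a readout if and only if $f(1)=1$ and $p$ divides $f$.

*Proof:* If $e_i^{\rm T}f(W)=\mathbf 1^{\rm T}/q$, multiplying on the right by $\mathbf 1$ and by $W-I$ gives the two conditions. Conversely, the conditions make $e_i^{\rm T}f(W)$ a left fixed vector of $W$ with sum $1$. ■

When $n=q-1$, the only readout of horizon $q-1$ is $p/p(1)$, which is formula (17) of [1].

Define
$$c_k=\frac{1+\lambda_k}{1-\lambda_k},\qquad\beta_k=c_k^2-1>-1,\qquad d_k(a)=\sqrt{1+a\beta_k}\quad(0\le a\le1).$$
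Then $d_k(\sin^2(\theta/2))=|e^{{\rm i}\theta}-\lambda_k|/(1-\lambda_k)$. The *critical horizon* is

$$\Theta=\max_{0\le a\le1}\sum_{k=1}^nd_k(a)=\max_{|z|=1}\sum_{k=1}^n\frac{|z-\lambda_k|}{1-\lambda_k}\ \ge n. \tag{2}$$

For real $M\ge n$, put

$$\Psi_M(a,y)=\sum_{k=1}^n\operatorname{arsinh}(y\,d_k(a))-M\operatorname{arsinh}y,\qquad \Lambda(M)=\sup_{0\le a\le1,\ y\ge0}\Psi_M(a,y). \tag{3}$$

Finally, let $\gamma=1-\max_k\lambda_k$.

*Lemma 2.2:* The function $\Lambda$ is finite, nonnegative and convex on $[n,\infty)$. It vanishes exactly on $[\Theta,\infty)$.

*Proof:* Finiteness follows from $\operatorname{arsinh}(yd)\le\operatorname{arsinh}y+\log\max\{1,d\}$. The function $\Lambda$ is a supremum of affine functions, one of which is zero. If $M<\Theta$, then $\partial_y\Psi_M(a,0)>0$ for some $a$. On the other hand, concavity of $\operatorname{arsinh}$ on $[0,\infty)$ and $\Theta\ge n$ give
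$$\sum_k\operatorname{arsinh}(yd_k)\le n\operatorname{arsinh}(y\Theta/n)\le\Theta\operatorname{arsinh}y,$$
so $\Lambda(M)=0$ for $M\ge\Theta$. ■

## III. Necessary Conditions for a Small Gain

For $1\le A<B$, let $\omega$ be the probability measure on $[A,B]$ with density $1/(\pi\sqrt{(s-A)(B-s)})$. We use the classical formulas [9]

$$\int\log|\xi-s|\,d\omega(s)=\log\frac{B-A}4+g(\xi),\qquad\int\frac{d\omega(s)}{\xi-s}=\frac1{\rho(\xi)}. \tag{4}$$

The first holds on $\mathbb C$. The Green function $g$ is nonnegative, vanishes on $[A,B]$, and satisfies
$$g(\xi)=2\operatorname{arsinh}\sqrt{\frac{A-\xi}{B-A}}\qquad(\xi<A).$$
The second holds off $[A,B]$, where $\rho(\xi)=\sqrt{(\xi-A)(\xi-B)}$ is the branch that is positive for $\xi>B$ and negative for $\xi<A$.

The substitution $A=1/a$, $B=A(1+y^{-2})$ matches these intervals bijectively with the pairs $0<a\le1$, $y>0$. Under it,

$$2\Psi_M(a,y)=\sum_{k=1}^ng(-\beta_k)-Mg(0). \tag{5}$$

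*Lemma 3.1:* Every readout $f$ of horizon $N$ satisfies $\|f\|_\infty\ge e^{\Lambda(N)}$.

*Proof:* Put $u=\sin^2(\theta/2)$. Since $f/p$ is a real polynomial, its squared modulus at $e^{{\rm i}\theta}$ is a polynomial in $u$ of degree at most $N-n$. As $f(1)=1$,
$$|f(e^{{\rm i}\theta})|^2=\prod_{k=1}^N(1+\beta_ku)$$
for some complex numbers $\beta_{n+1},\dots,\beta_N$, possibly zero. Set $u=1/s$, take logarithms, and integrate against $\omega$. By (4), (5) and $g\ge0$,
$$2\log\|f\|_\infty\ge\sum_{k=1}^N\big(g(-\beta_k)-g(0)\big)\ge2\Psi_N(a,y).$$
The cases $a=0$ and $y=0$ follow by continuity. ■

*Lemma 3.2:* For $N\ge n$, we have $e^{\Lambda(N)}\ge2\Theta/(eN)$. If also $N\le(1-\varepsilon)\Theta$ with $\varepsilon>0$, then $\Lambda(N)\ge\varepsilon^{3/2}\gamma\Theta/3$.

*Proof:* Choose $a$ attaining (2). Subadditivity of $\operatorname{arsinh}$ gives
$$\Psi_N(a,1/N)\ge\operatorname{arsinh}(\Theta/N)-1\ge\log(2\Theta/N)-1.$$
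Next, $d_k\le2/\gamma$, and $s-s^3/6\le\operatorname{arsinh}s\le s$ for $s\ge0$. Under the second hypothesis, therefore,
$$\Psi_N(a,y)\ge\varepsilon\Theta y-\frac{2\Theta y^3}{3\gamma^2}.$$
Take $y=\gamma\sqrt\varepsilon$. ■

## IV. Necessary and Sufficient Conditions for a Small Gain

A readout has $N-n$ free zeros. We first allow them to be distributed continuously, and then round the distribution.

*Lemma 4.1:* Let $N\ge n$ and $\delta>0$. There is a compactly supported nonnegative measure $\nu$ on $[1,\infty)$, of mass $N-n$, such that

$$\Phi(v):=\sum_{k=1}^n\log\Big(1+\frac{\beta_k}v\Big)+\int\log\Big|1-\frac sv\Big|\,d\nu(s)\le2\Lambda(N)+2\delta\qquad(v\ge1). \tag{6}$$

*Proof:* Adding mass at $s=1$ does not increase $\Phi$, so mass at most $N-n$ suffices. For $\nu=0$ we have $\Phi(v)=2\lim_{y\to\infty}\Psi_n(1/v,y)\le2\Lambda(n)$. This settles the cases $N=n$ and $\Theta=n$.

In the other cases it suffices to construct, for each real $M\in(n,\Theta)$, a measure of mass $M-n$ with $\Phi\le2\Lambda(M)$. Indeed, if $N<\Theta$ we take $M=N$. If $N\ge\Theta$ we take $M$ close to $\Theta$, since $\Lambda(M)\to0$ as $M\uparrow\Theta$ by Lemma 2.2.

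*Choice of the support.* As $y\to\infty$, $\Psi_M\to-\infty$ uniformly in $a$. Also, $\Psi_M\le0$ when $a=0$ or $y=0$, whereas $\Lambda(M)>0$. So the supremum in (3) is attained at a pair corresponding to an interval $[A,B]$. Define
$$\sigma=M\delta_0-\sum_{k=1}^n\delta_{-\beta_k},\qquad h(s)=\int\frac{\sqrt{(A-\xi)(B-\xi)}}{s-\xi}\,d\sigma(\xi),$$
where $\delta_\xi$ is the unit mass at $\xi$. The signed measure $\sigma$ is supported in $(-\infty,1)$, and (5) reads $2\Psi_M=-\int g\,d\sigma$. For $\xi<A$,
$$\partial_Ag(\xi)=\frac1{B-A}\sqrt{\frac{B-\xi}{A-\xi}},\qquad\partial_Bg(\xi)=-\frac1{B-A}\sqrt{\frac{A-\xi}{B-\xi}}.$$
Maximality therefore gives $h(B)=0$ and $h(A)\ge0$, with $h(A)=0$ if $A>1$.

The function
$$\frac{h(1/u)}u=M\sqrt{AB}-\sum_{k=1}^n\frac{\sqrt{(A+\beta_k)(B+\beta_k)}}{1+\beta_ku}$$
is concave on $(0,1]$, because each $\beta_k$ is real and greater than $-1$. It follows that

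$$h\ge0\ \text{ on }[A,B],\qquad h\le0\ \text{ on }[1,\infty)\setminus[A,B]. \tag{7}$$

*The measure.* Set $d\nu=h\,d\omega$. By (7) it is nonnegative, and by (4) its mass is $\sigma(\mathbb R)=M-n$. Hence
$$\Phi(v)=\int\log|v-s|\,d(\nu-\sigma)(s).$$
This expression is continuous in a complex neighborhood of $[1,\infty)$, since the density of $\nu$ lies in $L^{3/2}$. Partial fractions and (4) give, for $v$ outside $[A,B]$ and the support of $\sigma$,
$$\int\frac{d(\nu-\sigma)(s)}{v-s}=\frac{h(v)}{\rho(v)}.$$
The real part of this quantity is the horizontal derivative of $\Phi$. Its boundary values on $(A,B)$ vanish, so $\Phi$ is constant on $[A,B]$. By (7), $\Phi$ is nondecreasing on $[1,A]$ and nonincreasing on $[B,\infty)$. Using (4) once more,
$$\max_{v\ge1}\Phi(v)=\int\Phi\,d\omega=-\int g\,d\sigma=2\Lambda(M).\qquad■$$

*Lemma 4.2:* For every integer $N\ge n$ there is a readout $f$ of horizon $N$ such that

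$$|f(e^{-\eta+{\rm i}\theta})|\le e^{\Lambda(N)}\max\Big\{1,\frac{|\sin\theta|}{\sinh\eta}\Big\}\qquad(\eta>0,\ \theta\in\mathbb R). \tag{8}$$

*Proof:* Take $\nu$ from Lemma 4.1 and write $N-n=2l+r$ with $r\in\{0,1\}$. Put
$$s_j=\max\{s\ge1:\nu([s,\infty))\ge2j\}\quad(1\le j\le l),\qquad\nu^*=r\delta_1+2\sum_{j=1}^l\delta_{s_j}.$$
The two measures have equal mass. For $s>1$, the difference $\Delta(s)=(\nu-\nu^*)([s,\infty))$ lies in $[0,2]$.

Let $b_s(z)=z+s(1-z)^2/4$, so that $b_s(1)=1$ and $b_1(z)=(1+z)^2/4$. By Lemma 2.1,
$$f(z)=\frac{p(z)}{p(1)}\Big(\frac{1+z}2\Big)^r\prod_{j=1}^lb_{s_j}(z)$$
is a readout of horizon $N$. We compare $\log|f|$ with the subharmonic function
$$U(z)=\log\Big|\frac{p(z)}{p(1)}\Big|+\frac12\int\log|b_s(z)|\,d\nu(s).$$
With $u=(2-z-z^{-1})/4$, we have $b_s(z)=z(1-su)$. On the unit circle, $U=\Phi(1/u)/2$ for $z\ne1$, and $U(1)=0$. By (6) and the maximum principle, $U\le\Lambda(N)+\delta$ in the unit disc.

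Now let $z=e^{-\eta+{\rm i}\theta}$. Then $u\notin[0,1]$, so $\ell(s)=\log|1-su|$ is smooth on $[1,\infty)$. Since $|1-su|^2$ is a convex quadratic in $s$, the function $\ell$ decreases up to its minimum and increases afterwards. Thus
$$\log|f(z)|-U(z)=\frac12\int\ell\,d(\nu^*-\nu)=-\frac12\int_1^\infty\Delta(s)\ell'(s)\,ds\le\ell(1)-\min_{s\ge1}\ell(s).$$

If $\operatorname{Re}u\le|u|^2$, the right side is zero. Otherwise $|1-2u|<1$ and $\min_{s\ge1}|1-su|=|\operatorname{Im}u|/|u|$. As $1-2u=\cos(\theta+{\rm i}\eta)$, in this case $\sinh\eta<|\sin\theta|$, and
$$e^{\ell(1)-\min\ell}=\frac{|u(1-u)|}{|\operatorname{Im}u|}=\frac{\sin^2\theta+\sinh^2\eta}{2|\sin\theta|\sinh\eta}\le\frac{|\sin\theta|}{\sinh\eta}.$$

This proves (8) with an extra factor $e^\delta$. By (1), these readouts have bounded coefficients as $\delta\to0$. Any limit point is a readout satisfying (8). ■

*Theorem 4.1:* Let $W$ be admissible with real spectrum. For every integer $N\ge n$,

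$$e^{\Lambda(N)}\le\kappa_N\le4N^{3/2}e^{\Lambda(N)}. \tag{9}$$

Moreover:

*i)* $\kappa_N\ge2\Theta/(eN)$.

*ii)* If $N\le(1-\varepsilon)\Theta$ with $\varepsilon>0$, then $\kappa_N\ge\exp(\varepsilon^{3/2}\gamma\Theta/3)$.

*iii)* If $N>\Theta$, then $\kappa_N\le22\,(1-\Theta/N)^{-3/2}$.

*Proof:* The lower bounds follow from (1) and Lemmas 3.1 and 3.2. With $\eta=1/N$, (8) and (1) give $\|f\|_1\le e\sqrt2\,N^{3/2}e^{\Lambda(N)}$, which proves (9).

For *iii)*, let $f$ be the readout of Lemma 4.2 for the horizon $\lceil\Theta\rceil$, at which $\Lambda$ vanishes. Put
$$L=\Big\lfloor\frac{N-\lceil\Theta\rceil}2\Big\rfloor+1,\qquad D(z)=\frac{1+z+\dots+z^{L-1}}L.$$
Then $(N-\Theta)/2<L\le N$, and $fD^2$ is a readout of horizon $N$.

At $z=e^{-1/N+{\rm i}\theta}$ we have $|1-z|\ge|\sin\theta|$, so $|D(z)|\le\min\{1,2/(L|\sin\theta|)\}$. Hence $|fD|\le2N/L$ on this circle, and $\|fD\|_\infty\le2eN/L$ by (1). Since $\|D\|_2=L^{-1/2}$,
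$$\|fD^2\|_1\le\sqrt{2N}\,\|fD\|_\infty\|D\|_2\le2\sqrt2\,e\,(N/L)^{3/2}\le8e\,(1-\Theta/N)^{-3/2}.\qquad■$$

*Remark 4.1:* Along any sequence of networks with $\gamma\Theta\to\infty$, parts *ii)* and *iii)* show that the gain passes from divergent to bounded at $N=(1+o(1))\Theta$. Since $\Theta\ge n$, it suffices that $\gamma n\to\infty$.

*Remark 4.2:* For symmetric $W$, the same exponent governs errors made inside the iteration. Suppose that vectors of Euclidean norm at most $1$ are added to $x(0)$ and to each update. The state error at time $t$ then has norm at most $t+1$, and every sequence of state errors $\pm e_i/2$ can occur. So the worst-case error of a readout $f$ lies between $\|f\|_1/2$ and $(N+1)\|f\|_1$.

Now suppose that the stored values carry independent centered errors of unit variance. The least variance of a readout is $V_N=\min\|f\|_2^2$. Without a transient it would be $1/(N+1)$. For nonnegative definite $W$, the transient costs at most $\Theta$ samples, and exactly $\Theta$ in the limit. The limiting value is a familiar reproducing-kernel quantity, see [14]; the point here is the bound at finite horizons.

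*Theorem 4.2:* Let $W$ be admissible, symmetric and nonnegative definite. Then $\Theta=\sum_kc_k$, and $N+1-1/V_N$ is nondecreasing for $N\ge n$, with limit $\Theta$. In particular,
$$V_N\le\frac1{N+1-\Theta}\qquad(N>\Theta-1).$$

*Proof:* The $\lambda_k$ are distinct and nonnegative, so the maximum in (2) is attained at $a=1$.

By Lemma 2.1, $1/V_N$ is the squared distance in $\mathbb R^{N+1}$ from $\mathbf 1$ to the span of the vectors $(\lambda_k^t)_{t=0}^N$. Therefore $N+1-1/V_N\to b^{\rm T}C^{-1}b$, where $b_k=1/(1-\lambda_k)$ and $C_{jk}=1/(1-\lambda_j\lambda_k)$. With $H=\operatorname{diag}(b)$, one checks entrywise that $bb^{\rm T}=HC+CH-C$. The limit is thus $\operatorname{tr}(2H-I)=\Theta$.

A convergent concave sequence is nondecreasing, so it remains to show that $1/V_N$ is convex in $N$. Let $\phi_j$ be the monic orthogonal polynomials for the norm $\phi\mapsto\|p\phi\|_2$. Expanding $f/p$ in them gives
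$$\frac1{V_N}=\sum_{j=0}^{N-n}\pi_j,\qquad\pi_j=\frac{p(1)^2\phi_j(1)^2}{\|p\phi_j\|_2^2}.$$
Szegő's recursion [15] states that, with $a_j=\phi_{j+1}(0)\in(-1,1)$,
$$\phi_{j+1}(z)=z\phi_j(z)+a_jz^j\phi_j(1/z),\qquad\|p\phi_{j+1}\|_2^2=(1-a_j^2)\|p\phi_j\|_2^2.$$
Hence $\pi_{j+1}=\pi_j(1+a_j)/(1-a_j)$, and it suffices to prove $a_j\ge0$.

The coefficient vector of $\phi_{j+1}$ is a positive multiple of the last column of $\Gamma^{-1}$, where $\Gamma$ is the Gram matrix of $p,zp,\dots,z^{j+1}p$. The matrix $\tilde\Gamma=((-1)^{r+s}\Gamma_{rs})$ is the corresponding Gram matrix for $\prod_k(z+\lambda_k)$. It equals $F^{\rm T}F$, where $F$ is a product of nonnegative bidiagonal matrices. By the Cauchy–Binet formula, all minors of $\tilde\Gamma$ are nonnegative. By Cramer's rule, each entry of $\Gamma^{-1}$ is such a minor divided by $\det\tilde\Gamma$. Thus $a_j\ge0$. ■

## V. A Convex Formulation for the Design of the Weights

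Let $\mathcal A$ be the set of symmetric admissible matrices. In the coordinates given by the edge weights, it is nonempty, bounded, open and convex. Call $W\in\mathcal A$ *generic* if $n=q-1$ at every node.

*Lemma 5.1:* The nongeneric matrices lie in a proper algebraic subset of the space of edge weights.

*Proof:* Fix $i$. We have $n=q-1$ exactly when the observability determinant of $(W,e_i^{\rm T})$ is nonzero, and this determinant is a polynomial in the weights. So it suffices to find weights on a spanning tree for which the Laplacian $I-W$ has simple spectrum and no eigenvector vanishing at $i$.

Grow the tree from $i$, using positive weights. Suppose that a subtree $T$ has the property, and attach a leaf $j$ with a small weight. By continuity, the nonzero eigenvalues of $T$ stay simple, with eigenvectors nonzero at $i$. Zero is a simple eigenvalue, with eigenvector $\mathbf 1$. As the new weight tends to zero, the remaining eigenvector tends to a multiple of $\mathbf 1_T-|T|e_j$, which is nonzero at $i$. ■

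From now on $\lambda_1,\dots,\lambda_{q-1}$ are all the eigenvalues of $W\in\mathcal A$ on $\mathbf 1^\perp$, and $\Theta(W)$ is given by (2) for this list. It is the critical horizon of every node when $W$ is generic, and an upper bound for it otherwise. Put
$$\tau(W)=\sum_kc_k=2\operatorname{tr}(I-W)^\#-(q-1).$$
For stochastic $W$, the trace here is Kemeny's constant.

Consider the cost of [1] over an infinite horizon with identity data, that is, $Q=R=I$ and $\mathbb E[x(0)x(0)^{\rm T}]=I$:

$$J(W)=\mathbb E\sum_{t\ge0}\Big(\|x(t)-\alpha\mathbf 1\|^2+\|W(x(t)-\alpha\mathbf 1)\|^2\Big)=\sum_k\frac{1+\lambda_k^2}{1-\lambda_k^2}=\frac12\sum_k\Big(c_k+\frac1{c_k}\Big). \tag{10}$$

Since $J$ diverges at the boundary of $\mathcal A$, it has a minimizer $W_J$. These are also the least-mean-square weights of Xiao, Boyd and Kim [16]. Write $J_*=J(W_J)$ and $\Theta_*=\inf_{\mathcal A}\Theta$.

Finally, let $P_\infty=\sum_{t\ge0}W^t(I-W)^2W^t$. This is the limit of the recursive Lyapunov equation (26) of [1] with $\tilde R=I$.

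*Theorem 5.1:* The function $\Theta$ is convex on $\mathcal A$, and

$$\tau\le\Theta\le\min\{\tau+q-1,\ 2J\}. \tag{11}$$

If $W\in\mathcal A$ is nonnegative definite, then $\Theta=2J-\operatorname{tr}P_\infty$.

*Proof:* For fixed $a$, the function $\sqrt{1-a+ac^2}$ is convex and nondecreasing in $c>0$, and $c=(1+\lambda)/(1-\lambda)$ is convex in $\lambda$. The trace of a convex function of a symmetric matrix is convex. Hence $\Theta$ is a maximum of convex functions.

The bounds (11) follow from $d_k(1)=c_k$ and
$$d_k(a)\le\max\{1,c_k\}\le c_k+\min\{1,1/c_k\}.$$
For nonnegative definite $W$ we have $\Theta=\tau$. The last claim then follows from (10) and $\operatorname{tr}P_\infty=\sum_k1/c_k$. ■

*Theorem 5.2:* On every connected graph,

$$\Theta_*\le\Theta(W_J)\le2J_*\le\Theta_*+\sqrt{8(q-1)\Theta_*}\le4\Theta_*. \tag{12}$$

Consequently:

*i)* Along any sequence of graphs with $J_*/q\to\infty$, both $\Theta_*$ and $\Theta(W_J)$ equal $(2+o(1))J_*$.

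*ii)* For $K\ge63$, let $N_K$ be the least horizon at which some generic $W\in\mathcal A$ has gain at most $K$ at every node. Then
$$\frac{J_*}{eK}\le N_K\le4J_*+1.$$

*Proof:* Let $W\in\mathcal A$ and $r>0$. The matrix $(W+rI)/(1+r)$ lies in $\mathcal A$, and it has $c_k+r(c_k+1)\ge r$ in place of $c_k$. Since $\tau(W)$ and $q-1$ are both at most $\Theta(W)$, (10) gives
$$2J_*\le\Theta(W)+2r\Theta(W)+(q-1)/r.$$
Minimizing over $r$ and $W$ proves the third inequality in (12). The others follow from (11) and $\Theta_*\ge q-1$.

If $J_*/q\to\infty$, then $\Theta_*/q\to\infty$ by (12), and *i)* follows.

The lower bound in *ii)* follows from Theorem 4.1 *i)* and $\Theta_*\ge J_*/2$. For the upper bound, take $N=\lfloor2\Theta_*\rfloor+1\le4J_*+1$. By Lemma 5.1 and continuity, some generic $W$ has $2\Theta(W)<N$. Theorem 4.1 *iii)* then gives $\kappa_N\le22\cdot2^{3/2}<63$. ■

On trees the design problem can be solved almost exactly. The computation parallels the minimization of total effective resistance in [17], where the constraint is on the total weight.

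*Proposition 5.1:* Let $\mathcal G$ be a tree. If deleting the edge $e$ leaves parts of sizes $q_e$ and $q-q_e$, put $\zeta_e=\sqrt{q_e(q-q_e)}$. Then every admissible matrix is symmetric, and
$$\Xi-(q-1)\le\Theta_*\le\Xi,\qquad\text{where }\ \Xi=\frac1q\sum_{j=1}^q\Big(\sum_{e\ni j}\zeta_e\Big)^2.$$

*Proof:* Comparing row and column sums over one side of an edge $e$ shows that its two weights have a common value $w_e$. Testing the quadratic form of $I-W$ on the indicator of that side shows that $w_e>0$. The effective-resistance formula [17] gives
$$q\operatorname{tr}(I-W)^\#=\sum_e\zeta_e^2/w_e .$$

Let $E$ be the unsigned node–edge incidence matrix. A tree is bipartite, so $I-W$ is similar to $E\operatorname{diag}(w)E^{\rm T}$. Its eigenvalues are less than $2$, and hence
$$q\,\Xi=\|E\zeta\|^2\le2\sum_e\zeta_e^2/w_e .$$

Equality holds for $w_e=2\zeta_e/(E^{\rm T}E\zeta)_e$. For these weights, $\zeta$ is a positive eigenvector of the nonnegative matrix $\operatorname{diag}(w)E^{\rm T}E$ with eigenvalue $2$, so the spectral radius is $2$. Multiplying the weights by any factor in $(0,1)$ therefore makes them admissible. Thus $\inf_{\mathcal A}(\tau+q-1)=\Xi$, and (11) completes the proof. ■

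*Remark 5.1:* For the path, $\Xi=\frac23q^2+O(q)$. Every admissible matrix is then tridiagonal with positive edge weights, so $n=q-1$ at an end node. The best critical horizon of that node is therefore $\frac23q^2+O(q)$ over all admissible weights, with no assumption of symmetry or genericity. In exact arithmetic, horizon $q-1$ suffices.

## VI. Concluding Remarks

For real spectra, (9) determines the trade-off between time and error amplification for exact linear readouts from a node's own history, up to a polynomial factor. For generic symmetric weights, the time needed for a bounded gain has the order of the optimal infinite-horizon quadratic cost. This connects the two ingredients of [1].

Both restrictions matter. Nongeneric weights can hide modes: a star with equal weights has $n\le2$ at every node. Theorem 4.1 still applies to such weights, but the lower bound in Theorem 5.2 *ii)* does not. Nonreal spectra can also help. On a ring with cyclic shift $P$, the matrices $(1-\delta)P+\delta I$ are admissible for $0<\delta<1$. As $\delta\to0$, $p$ tends to $1+z+\dots+z^{q-1}$, so $\kappa_{q-1}\to1$. We have not determined the critical horizon for nonreal spectra, or for readouts that also use the values of neighbors.
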